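# The Exact Price of Outliers in Large Minimum Variance Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much out-of-sample risk a minimum variance investor must accept when $k$ of $n$ observed return vectors of $N$ assets are arbitrary outliers and $N/n\to c\in(0,1)$. The genuine returns are centered and elliptical, with no restriction on their scatter matrix or tails. Whenever $k\ge1$ and $\varepsilon=k/n\to0$, the minimax ratio of realized to optimal risk, over all portfolio rules, is
$$\frac1{1-N/n}+\left(\frac23\Big[\Big(\frac{1+c}{1-c}\Big)^{3/2}-1\Big]+o(1)\right)\sqrt{\varepsilon\log(1/\varepsilon)} .$$
A single adversarial outlier therefore costs as much as losing on the order of $\sqrt{n\log n}$ genuine observations. If the outliers are independent of the genuine sample, the second term drops to $(2c/(1-c)^2+o(1))\,\varepsilon\log(1/\varepsilon)$. We also find the best adversarial constant for affine equivariant rules, which is strictly larger. All three limits are attained by combining approximate Tyler weights, an exhaustive test of joint leverages and Huber regression. The results apply equally to Gaussian linear regression with corrupted covariates and responses.

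## I. Introduction

The global minimum variance portfolio (GMVP) of Markowitz [1] depends on the asset returns only through their covariance matrix. When this matrix is estimated from $n$ Gaussian observations of $N$ assets, the realized risk exceeds the optimal one by a factor close to $1/(1-N/n)$ [2]. No rule improves on this factor uniformly over covariance matrices, because least squares is minimax [3].

Market data also have heavy tails and contain outliers. Yang, Couillet and McKay [4] treated heavy tails and scarce samples together, using a shrinkage version of Tyler's estimator [5], [6]. They derived the limiting realized risk of the resulting portfolio and tuned the shrinkage to minimize it. Their analysis assumes that there are no outliers, and their conclusion names outliers as a subject for further study. This leaves open the question that motivates a robust approach: what is the smallest realized risk that can be guaranteed when $N$ is comparable to $n$ and some observations are arbitrary?

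Three lines of work bear on this question. The first describes the behavior of given M-estimators of scatter in the presence of outliers [7]. The second obtains exact asymptotics for regression when only the responses are contaminated. The closest result to ours is of this kind: Donoho and Montanari [8] compute the minimax variance over the tunings of Huber's estimator [9]. The third allows arbitrary contamination and determines errors up to constant or logarithmic factors [10]–[14]. Its rate for regression, $N/n+\varepsilon^2$ [11], is of constant order in our regime whether or not there are outliers, so it does not measure their cost. In related problems, adaptive and oblivious outliers have been separated for mean testing [15], and a term $\sqrt{\varepsilon N/n}$ appears in lower bounds on how far outliers can move an estimate of a mean [16].

This paper finds the cost of outliers with its exact constant. The optimization is over all portfolio rules, entire return vectors may be corrupted, and $k$ may be anything from $1$ to $o(n)$. To our knowledge, even the order of the adversarial cost was not previously known. The main lower bound comes from a forgery that pushes the estimated portfolio along its existing error, yet cannot be located within the sample.

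The matching portfolio screens the covariates and then applies Huber regression, an architecture due to Pensia, Jog and Loh [17]. Its search for a well-behaved subsample is in the spirit of [18], and its analysis uses the link between Tyler's estimator and expansion found in [19]. The new ingredient is a test of joint leverages along a nested family of asset sets.

*Notations:* We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Calligraphic subscripts select rows or submatrices, and $v_{\le j}$ consists of the first $j$ entries of $v$. The upper triangular factor $\operatorname{chol}(A)$ has positive diagonal and satisfies $A=\operatorname{chol}(A)^T\operatorname{chol}(A)$. The constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $c$ and on fixed tuning parameters. So does $\lambda>0$, which may decrease from line to line. Inequalities are asserted for all large $n$.

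## II. Data model and problem formulation

The genuine returns are
$$x_t=\sqrt{\tau_t}\,C_N^{1/2}z_t,\qquad t=1,\dots,n, \tag{1}$$
where $C_N$ is positive definite and the $z_t$ are independent standard Gaussian vectors. The $\tau_t>0$ have any joint law and may depend on the $z_t$. Model (1) thus contains the elliptical model of [4] with known mean, without its conditions on $\tau_t$ and on the spectrum of $C_N$.

The investor observes $\tilde x_1,\dots,\tilde x_n$, with $\tilde x_t=x_t$ outside an unknown set $\mathcal O$ of size at most $k$. The bound $k$ is known. We consider two mechanisms.

- *Adversarial outliers:* $\mathcal O$ and the values placed there may depend on $C_N$, on the genuine sample and on additional randomness.
- *Independent outliers:* they may depend on $C_N$ and on each other, but are independent of $(z_1,\dots,z_n)$. This includes Huber's mixture model, conditionally on the number of outliers.

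A portfolio $h$ satisfies $h^T1_N=1$ and has risk $\sigma^2(h)=h^TC_Nh$. The smallest possible risk is $1/(1_N^TC_N^{-1}1_N)$. Our loss is the ratio
$$\mathcal L(h)=\min\big\{n,\ \sigma^2(h)\,1_N^TC_N^{-1}1_N\big\}.$$
The cap at $n$ serves only to discard events of probability $O(n^{-3})$ in the upper bounds. The lower bounds hold a fortiori without it.

A rule $\hat h$ is any measurable map from the observed $n\times N$ matrix $\tilde X$ to portfolios. Let
$$R_{\rm adv}=\inf_{\hat h}\ \sup\ E\,\mathcal L(\hat h(\tilde X)),$$
where the supremum is over $C_N$, the $\tau_t$ and all adversarial mechanisms. Define $R_{\rm ind}$ in the same way for independent outliers.

A rule is *affine equivariant* if $\hat h(XG)\propto G^{-1}\hat h(X)$ whenever $X$ has rank $N$, $G$ is invertible and $1_N^TG$ is a positive multiple of $1_N^T$. This covers the plug-in portfolio of every affine equivariant estimator of scatter. Let $R_{\rm aff}$ be $R_{\rm adv}$ with the infimum restricted to these rules.

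## III. Minimax risk and optimal portfolio design

**Assumption 1.** As $n\to\infty$, $c_N=N/n\to c\in(0,1)$, $k\ge1$ and $\varepsilon=k/n\to0$.

We put $L=\log(1/\varepsilon)$, $p=N-1$ and
$$K_{\rm adv}=\frac23\Big[\Big(\frac{1+c}{1-c}\Big)^{3/2}-1\Big],\qquad K_{\rm aff}=\frac{2c}{(1-c)^{3/2}},\qquad K_{\rm ind}=\frac{2c}{(1-c)^2}.$$

### A. The price of adversarial outliers

**Theorem 1.** Under Assumption 1,
$$R_{\rm adv}=\frac1{1-c_N}+(K_{\rm adv}+o(1))\sqrt{\varepsilon L},\qquad R_{\rm aff}=\frac1{1-c_N}+(K_{\rm aff}+o(1))\sqrt{\varepsilon L}.$$
Moreover, $K_{\rm adv}<K_{\rm aff}$ for every $c\in(0,1)$.

*Proof:* See Appendix C.

The square root has a simple origin. Since $c>0$, the estimated portfolio has an error of constant size even without outliers. A further $k$ genuine observations move it by about $\sqrt\varepsilon$ in a nearly orthogonal direction, which affects the risk only at order $\varepsilon$. An adversary can forge observations that look equally genuine but move the portfolio along its error.

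**Remark 1.** No affine equivariant estimator of scatter yields the optimal constant. The optimal rule uses an arbitrary fixed ordering of the assets, as does the triangular covariance estimator of James and Stein [20].

### B. The price of independent outliers

**Theorem 2.** Under Assumption 1,
$$R_{\rm ind}=\frac1{1-c_N}+(K_{\rm ind}+o(1))\,\varepsilon L .$$
The lower bound already holds when each outlier is an ordinary return plus a jump common to all assets.

*Proof:* See Appendix D.

To express a risk $R$ as a number $D$ of lost observations, define $D$ by $R=(1-N/(n-D))^{-1}$. A first-order expansion gives the following.

**Corollary 1.** Under Assumption 1,
$$D_{\rm adv}\sim\frac{(1-c)^2K_{\rm adv}}{c}\sqrt{nk\log(n/k)},\qquad D_{\rm ind}\sim2k\log(n/k).$$

**Remark 2.** The theorems hold along every sequence with $k/n\to0$. By a diagonal argument they also describe a fixed small fraction of outliers: for $k=\lfloor\varepsilon n\rfloor$, the upper and lower limits in $n$ have the stated expansions as $\varepsilon\to0$.

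**Remark 3.** All lower bounds use $\tau_t=1$, so heavy tails cost nothing at this order. By the change of variables below, the theorems also give the minimax prediction error, relative to the noise variance, in Gaussian linear regression with unknown design covariance and noise level.

### C. A portfolio attaining the bounds

The shrinkage Tyler estimator of [4] cannot be used as it stands. With shrinkage $\rho\in(0,1)$, each observation contributes to its fixed point $\hat C$ a rank-one term whose trace against $\hat C^{-1}$ is $(1-\rho)c_N$. If $m$ observations are identical, their terms add up to a rank-one matrix strictly below $\hat C$, which forces $m(1-\rho)c_N<1$ (compare [21]). For fixed $\rho$, a bounded number of outliers therefore leaves the equation without a solution. Leverage must be controlled for groups of observations as well as for single ones.

Let $\tilde y_t$ be the last entry of $\tilde x_t$, and let $\tilde u_t\in\mathbb R^p$ consist of the other entries minus $\tilde y_t$. The portfolio $(-\beta;\,1+1_p^T\beta)$ has return $\tilde y_t-\tilde u_t^T\beta$.

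Consider a set $\mathcal A$ of $n-k$ observations and weights $s_t>0$ such that the matrix with rows $s_t\tilde u_t^T$, $t\in\mathcal A$, has rank $p$. Let $H^{(j)}$ be the orthogonal projector onto the span of its first $j$ columns. Call $(\mathcal A,s)$ *admissible* if
$$\sum_{t\in\mathcal A}\big(H^{(p)}_{tt}-p/n\big)^2<5k, \tag{2}$$
$$\big\|H^{(j)}_{\mathcal J\mathcal J}-(j/n)I\big\|<\varepsilon^{1/4}\quad\text{for all }j\le p\text{ and all }\mathcal J\subset\mathcal A\text{ with }|\mathcal J|\le kL. \tag{3}$$
Tyler's equation says that the $H^{(p)}_{tt}$ are all equal, so (2) is a relaxed form of it. Condition (3) is the test of joint leverages.

**Algorithm 1** (with parameter $\kappa>0$).

1. Divide each observation with $\tilde u_t\ne0$ by $|\tilde u_t|$.
2. Select the first admissible pair in a fixed enumeration of the pairs with rational weights. If there is none, return the sample GMVP.
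3. Compute the least trimmed squares scale [22]
$$\hat\sigma^2=\frac1n\ \min_{\mathcal A'\subset\mathcal A,\ |\mathcal A'|=n-2k}\ \min_\beta\sum_{t\in\mathcal A'}s_t^2(\tilde y_t-\tilde u_t^T\beta)^2,$$
and set $\theta=\hat\sigma\sqrt{\kappa L}$.
4. Let $\hat\beta$ minimize $\sum_{t\in\mathcal A}\operatorname{Hub}_\theta\big(s_t(\tilde y_t-\tilde u_t^T\beta)\big)$. Here $\operatorname{Hub}_\theta(x)$ equals $x^2/2$ for $|x|\le\theta$ and $\theta|x|-\theta^2/2$ otherwise. Break ties by the weighted sum of squared residuals.
5. Return $(-\hat\beta;\,1+1_p^T\hat\beta)$.

The *equivariant version* omits Step 1 and imposes (3) only for $j=p$. It is affine equivariant, because Step 2 then depends only on the column space of the covariates.

**Proposition 1.** Under Assumption 1, the worst-case expected loss of Algorithm 1 exceeds $1/(1-c_N)$ by at most

- $(\sqrt\kappa K_{\rm adv}+o(1))\sqrt{\varepsilon L}$ for adversarial outliers, if $\kappa>1$;
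- $(\kappa K_{\rm ind}/2+o(1))\,\varepsilon L$ for independent outliers, if $\kappa>2$.

For the equivariant version, the first bound holds with $K_{\rm aff}$ in place of $K_{\rm adv}$.

*Proof:* See Appendix B.

Letting $\kappa$ decrease slowly to $1$ or to $2$ attains the constants in Theorems 1 and 2.

## IV. Numerical values

The table evaluates the constants. The error terms in our proofs are smaller than the main terms only by logarithmic factors, so these values should not be read as finite-sample predictions.

| $c$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| $K_{\rm adv}$ | 0.2341 | 0.768 | 2.797 | 11.68 | 54.5 |
| $K_{\rm aff}$ | 0.2342 | 0.770 | 2.828 | 12.00 | 56.9 |
| $K_{\rm ind}$ | 0.2469 | 0.889 | 4.000 | 24.00 | 180.0 |

The penalty for affine equivariance is modest: $K_{\rm aff}/K_{\rm adv}\to3/(2\sqrt2)$ as $c\to1$.

Theorem 2 can be compared with [8]. With clean Gaussian covariates, the best Huber estimator has worst-case risk ratio $1+c/(I_\varepsilon-c)$, where $I_\varepsilon=1-(2+o(1))\varepsilon L$ is Huber's minimal Fisher information. Expanding this ratio gives exactly $K_{\rm ind}$. Theorem 2 shows that no estimator has a smaller constant. It also shows that the same constant remains attainable with corrupted covariates and arbitrary radii.

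## V. Conclusions

We have found the minimax price of outliers for the GMVP when the number of assets is proportional to the sample size. Any $o(n)$ outliers can be absorbed without changing the limiting risk. Their price is nevertheless far above the $\varepsilon^2$ suggested by classical rates, and it depends sharply on whether they can react to the sample.

Our results concern a known mean, $c<1$ and small $\varepsilon$. The exact risk at a fixed $\varepsilon$ remains open. Algorithm 1 is an exhaustive search and serves to establish the statistical limit. The fast methods available at nearly linear sample size have guarantees that depend on the condition number [13], and we do not claim that our bounds can be attained in polynomial time.

## Appendix A: Preliminary results

We work in the coordinates $(u,y)$ of Section III-C, where a portfolio is a vector with last entry $1$. Write the scatter matrix in these coordinates as $\Gamma^T\Gamma$, with $\Gamma$ in the group $\mathbb T$ of upper triangular matrices with positive diagonal. After a fixed rotation of the $z_t$, the genuine rows are $\sqrt{\tau_t}z_t^T\Gamma$. If $\Gamma h\propto(-\beta;1)$, then $\mathcal L(h)=\min\{n,1+|\beta|^2\}$.

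Let $Z=(U,y)$ be the Gaussian matrix with rows $z_t^T=(u_t^T,y_t)$, and put
$$W=U^TU,\qquad P=UW^{-1}U^T,\qquad\beta_0=W^{-1}U^Ty,\qquad r=y-U\beta_0 .$$
Let $P^{(j)}$ be the projector onto the span of the first $j$ columns of $U$. Given $(U,r)$, the vector $\beta_0$ is $\mathcal N(0,W^{-1})$, and
$$1+E|\beta_0|^2=\frac{n-1}{n-N}=\frac1{1-c_N}+O(1/n). \tag{4}$$
Note that $1/n=o(\varepsilon L)$. We use three standard facts.

**(F1)** Let $W$ be a $p\times p$ standard Wishart matrix with $d$ degrees of freedom, where $d/n\to1$. The spectrum of $W/n$ lies in $[\lambda,1/\lambda]$ with probability $1-O(e^{-\lambda n})$, and $\|W/n\|$ and $\|nW^{-1}\|$ have bounded moments of each fixed order. In probability, $\operatorname{tr}W^{-1}\to c/(1-c)$ and $n\operatorname{tr}W^{-2}\to c/(1-c)^3$ [23], [24].

**(F2)** The entries of $T=\operatorname{chol}(W)$ are independent, with $T_{ii}^2\sim\chi^2_{d-i+1}$ and standard Gaussian entries above the diagonal. For fixed $a\neq0$, $|a|^2/(a^TW^{-1}a)\sim\chi^2_{d-p+1}$ [25].

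**(F3)** A function on $SO(n)$ that is $1$-Lipschitz for the Frobenius norm deviates from its Haar mean by more than $x$ with probability at most $2e^{-\lambda nx^2}$ [26].

Call $v\in\mathbb R^n$ *spread* if $|v_{\mathcal J}|^2\lesssim|\mathcal J|\log(en/|\mathcal J|)$ for all nonempty $\mathcal J$. By chi-square tail bounds and a union bound, a uniform vector on the sphere of radius $\sqrt n$ is spread with probability $1-O(n^{-3})$. The $j$th largest squared entry of a spread vector is $O(\log(en/j))$. Hence, for spread $v$ and diagonal $D$,
$$\sum_tv_t^4\lesssim n,\qquad\text{and}\qquad|Dv|^2\lesssim kL\quad\text{if }\|D\|\lesssim1,\ \|D\|_F^2\lesssim k. \tag{5}$$
For the second bound, treat the $k$ largest entries of $v$ separately.

**Lemma 1.** There is an event $\mathcal E$, determined by $(U,r)$ and of probability $1-O(n^{-3})$, on which the following hold.

(a) The spectrum of $W/n$ lies in $[\lambda,1/\lambda]$, $|r|^2/n=1-c+o(1)$, and $r$ is spread.

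(b) $\sum_t(P_{tt}-p/n)^2\le1$, and for all $j\le p$ and all nonempty $\mathcal J$,
$$\big\|P^{(j)}_{\mathcal J\mathcal J}-(j/n)I\big\|\lesssim\sqrt{(|\mathcal J|/n)\log(en/|\mathcal J|)} .$$

(c) $\sum_{i<t}P_{it}^2(\phi_i-\phi_t)^2\ge\lambda|\phi|^2$ for every $\phi\in\mathbb R^n$ with median zero.

*Proof:* Part (a) follows from (F1), since $r$ has a uniform direction and $|r|^2\sim\chi^2_{n-p}$.

The sum in (b) has mean at most $1/2$, and (F3) applies to its square root. For the second claim, apply (F3) to $v^TP^{(j)}v$, with $v$ in a $1/4$-net of the unit sphere of $\mathbb R^{\mathcal J}$. Then take a union bound over the net, $\mathcal J$ and $j$.

For (c), let $\operatorname{cut}(\mathcal J)=\|P_{\mathcal J\mathcal J^c}\|_F^2=\operatorname{tr}(P_{\mathcal J\mathcal J}-P_{\mathcal J\mathcal J}^2)$. By (b), $\operatorname{cut}(\mathcal J)\ge\lambda|\mathcal J|$ when $|\mathcal J|\le\delta n$, for a small constant $\delta$. For $\delta n<|\mathcal J|\le n/2$,
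$$E\operatorname{cut}(\mathcal J)=|\mathcal J||\mathcal J^c|\frac{p(n-p)}{n(n-1)(n+2)}\gtrsim n .$$
Applying (F3) to $\sqrt{\operatorname{cut}(\mathcal J)}$ shows that $\operatorname{cut}(\mathcal J)\ge\lambda|\mathcal J|$ fails with probability $O(e^{-\lambda n^2})$. This allows a union bound over all such sets.

Now let $\phi\ge0$ have support of size at most $n/2$. Integration over level sets and Cauchy–Schwarz give Cheeger's bound
$$\lambda|\phi|^2\le\sum_{i<t}P_{it}^2|\phi_i^2-\phi_t^2|\le\sqrt2\,|\phi|\Big(\sum_{i<t}P_{it}^2(\phi_i-\phi_t)^2\Big)^{1/2}.$$
Apply it to the positive and negative parts of a vector with median zero. ∎

The constants of Theorem 1 come from the functions
$$F(x)=\frac x{1-x},\qquad\Phi(x)=\frac x{(1-c)(1-x)^2}.$$
Indeed, $\sqrt{(1-c)F'\Phi'}=(1+x)^{1/2}(1-x)^{-5/2}$, so
$$K_{\rm adv}=2\sqrt{1-c}\int_0^c\sqrt{F'\Phi'}\,dx,\qquad K_{\rm aff}=2\sqrt{(1-c)F(c)\Phi(c)} . \tag{6}$$

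Let $\Psi\in C^1[0,1)$ satisfy $\Psi(0)=0$ and $\Psi'>0$. We say that a random vector $a\in\mathbb R^p$ has *profile* $\Psi$ if it can be coupled with a standard Gaussian vector $g$ so that
$$\sum_i\big(a_i-\sqrt{\Psi'(i/n)/n}\;g_i\big)^2\to0\quad\text{in probability}.$$
This implies $\max_j\big||a_{\le j}|^2-\Psi(j/n)\big|\to0$ in probability.

**Lemma 2.** Let $d/n\to1$.

(a) If $A\succ0$, $\omega=\operatorname{chol}(A)^{-T}\xi$ and $1+\zeta|\omega|^2>0$, then
$$\big(\operatorname{chol}(A+\zeta\xi\xi^T)^{-T}\xi\big)_i=\frac{\omega_i}{\sqrt{(1+\zeta|\omega_{<i}|^2)(1+\zeta|\omega_{\le i}|^2)}} .$$

(b) If $T$ is as in (F2), and $a$ is independent of $T$ with profile $\Psi$, then $\sqrt n\,T^{-T}a$ has profile $\Psi(x)/(1-x)$.

(c) For a $d\times N$ standard Gaussian matrix $(U,y)$, let $T=\operatorname{chol}(U^TU)$ and let $\beta$ be the least squares coefficient of $y$ on $U$. Then $\sqrt n\,T^{-T}\beta$ has profile $\Phi$.

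*Proof:* (a) Apply the Sherman–Morrison formula to the leading $i\times i$ block. The first $i$ squared entries of the vector on the left sum to $|\omega_{\le i}|^2/(1+\zeta|\omega_{\le i}|^2)$. Taking differences gives the squares, and continuity in $\zeta$ gives the signs.

(b) Let $b=\sqrt n\,T^{-T}a$. Forward substitution and (F2) give $T_{ii}b_i=\sqrt n\,a_i+|b_{<i}|g_i'$, where $g'$ is standard Gaussian and independent of $(a,g)$. Put $x=i/n$. By (F2), uniformly in $i$ and in probability, $T_{ii}^2/n=1-x+o(1)$ and $|b_{<i}|^2=\Psi(x)/(1-x)+o(1)$. Up to a vector of vanishing norm, $b$ therefore has independent centered Gaussian entries with variances
$$\frac1n\Big(\frac{\Psi'(x)}{1-x}+\frac{\Psi(x)}{(1-x)^2}\Big)=\frac1n\Big(\frac{\Psi(x)}{1-x}\Big)'.$$

(c) The vector $\beta$ is spherical and $|\beta|^2\to c/(1-c)$, so it has profile $x/(1-c)$. The joint density of $A=U^TU$ and $\beta$ is proportional to
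$$(\det A)^{(d-p)/2}\exp\big(-\tfrac12\operatorname{tr}A(I+\beta\beta^T)\big).$$
Given $\beta$, the matrix $A$ is thus Wishart with $d+1$ degrees of freedom and scale $I+\zeta\beta\beta^T$, where $\zeta=-1/(1+|\beta|^2)$. So $T=T'\Lambda$, where $\Lambda=\operatorname{chol}(I+\zeta\beta\beta^T)$ and $T'$ is a standard Wishart factor independent of $\beta$. By (a), $\Lambda^{-T}\beta$ has entries $\beta_i/(1-i/n+o(1))$, and hence profile $x/((1-c)(1-x))$. Now apply (b). ∎

The next lemma is a variance form of the inequalities of Carlen, Lieb and Loss [27] and Barthe *et al.* [28]. We include a proof.

**Lemma 3.** Let $\Pi_i$ be the projectors onto finitely many subspaces $E_i\subset\mathbb R^d$. Let $f_i$ be square integrable, mean-zero, vector-valued functions on $SO(d)$. Suppose that $f_i(HO)=f_i(O)$ whenever $H\in SO(d)$ fixes $E_i$ pointwise. Then
$$E|\operatorname{avg}_if_i|^2\le2\,\|\operatorname{avg}_i\Pi_i\|\,\operatorname{avg}_iE|f_i|^2 .$$

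*Proof:* It suffices to treat scalar functions. Apply the inverse square root of the positive Laplacian of $SO(d)$ to $f_i$. The result $g_i$ has the same invariance as $f_i$, and the linear map $f_i\mapsto\nabla g_i$ is an $L^2$ isometry.

Identify gradients with antisymmetric matrices through the curves $e^{xX}O$. By invariance, $\nabla g_i$ is fixed by the orthogonal projection $\mathsf P_iX=X-(I-\Pi_i)X(I-\Pi_i)$. For antisymmetric $X$ we have $\|\mathsf P_iX\|_F^2\le2\|\Pi_iX\|_F^2$. Therefore
$$\langle X,\operatorname{avg}_i\nabla g_i\rangle^2\le2\|\operatorname{avg}_i\Pi_i\|\,\|X\|_F^2\,\operatorname{avg}_i\|\nabla g_i\|_F^2 .$$
Maximize over $\|X\|_F=1$ and integrate. ∎

The last lemma is an instance of the Hunt–Stein argument.

**Lemma 4.** Suppose that the observed matrix is $\tilde Z\Gamma$, where $\tilde Z$ has rank $N$ and a law that does not depend on $\Gamma$. Write its QR factorization as
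$$\tilde Z=QR,\qquad R=\begin{pmatrix}T&T\tilde\beta\\0&\rho\end{pmatrix}. \tag{7}$$
Then every rule satisfies
$$\sup_{\Gamma\in\mathbb T}E\mathcal L\ \ge\ \inf_\alpha E\min\big\{n,\ 1+|\tilde\beta-\rho T^{-1}\alpha(Q)|^2\big\}, \tag{8}$$
where $\alpha$ ranges over measurable maps into $\mathbb R^p$. For affine equivariant rules, (8) holds for any factorization of the form (7) with $T$ invertible and $\rho>0$.

*Proof:* Put $\Gamma'=R\Gamma$ and write $\Gamma'\hat h(Q\Gamma')\propto(\alpha(Q,\Gamma');1)$. Then
$$\Gamma\hat h\propto R^{-1}(\alpha;1)\propto(\rho T^{-1}\alpha-\tilde\beta;1).$$
For an equivariant rule, $\alpha$ does not depend on $\Gamma'$, which proves the last claim.

The group $\mathbb T$ is solvable, hence amenable. So there are probability measures $\pi_i$ on it with $\|R\pi_i-\pi_i\|_{\rm TV}\to0$ for each $R\in\mathbb T$ (Reiter's property [29]). Draw $\Gamma\sim\pi_i$ independently of $\tilde Z$, keeping $n$ fixed. By dominated convergence, the total variation distance between $(\tilde Z,R\Gamma)$ and $(\tilde Z,\Gamma)$ tends to zero. The loss is bounded, so in the limit we may take $\Gamma'$ independent of $\tilde Z$. Conditioning on $\Gamma'$ gives (8). ∎

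## Appendix B: Proof of Proposition 1

The projectors $H^{(j)}$ are invariant under $\mathbb T$, and Steps 3 and 4 are equivariant. We may therefore analyze the weighted rows after multiplying them by $\Gamma^{-1}$.

For an admissible pair, let $\mathcal G=\mathcal A\setminus\mathcal O$ and $\mathcal B=\mathcal A\cap\mathcal O$. Let $\tilde U$ be the matrix of weighted covariates of the rows in $\mathcal B$. Absorb the radii and Step 1 into the weights, so that row $t\in\mathcal G$ is $s_t(u_t^T,y_t)$. Reset $s_t=0$ for the at most $2k$ indices outside $\mathcal G$. A common rescaling of all weighted rows does not change the portfolio, so we take the median of $s_1,\dots,s_n$ to be $1$.

Put $S=\operatorname{diag}(s)$ and $M=U^TS^2U$. A subscript $j$ on $U$, $\tilde U$, $W$ or $M$ means that only the first $j$ covariates are used.

### A. The weights

**Lemma 5.** On $\mathcal E$, Step 2 finds an admissible pair. Every admissible pair satisfies
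$$\|S-I\|_F^2\lesssim k,\qquad\|S\|\lesssim1,\qquad\|\tilde U\|^2\lesssim n,$$
and, for a constant $\delta>0$,
$$\sum_{t\notin\mathcal J}s_t^2u_tu_t^T\succeq\lambda nI\qquad\text{whenever }|\mathcal J|\le\delta n. \tag{9}$$
Uniformly over the $j$ for which (3) is imposed,
$$\big\|\tilde U_jM_j^{-1}\tilde U_j^T-F(j/n)I\big\|=o(1). \tag{10}$$

*Proof:* *Existence.* Take any $n-k$ genuine rows $\mathcal A$, weighted so as to recover the rows of $U$. Then
$$H^{(j)}=P^{(j)}_{\mathcal A\mathcal A}+P^{(j)}_{\mathcal A\mathcal A^c}\big(I-P^{(j)}_{\mathcal A^c\mathcal A^c}\big)^{-1}P^{(j)}_{\mathcal A^c\mathcal A}.$$
Lemma 1(b), applied to $\mathcal J\cup\mathcal A^c$, bounds the left side of (3) by $O(\sqrt\varepsilon L)$. The numbers $H^{(p)}_{tt}-P_{tt}$ lie in $[0,1]$ and sum to at most $k$, so the left side of (2) is at most $2+2k$. Both conditions are open, so rational weights also work.

*Most weights are close to one.* For $a\in[-\infty,\infty)^n$, let $P(a)$ be the projector onto the column space of $\operatorname{diag}(e^{a/2})U$, and let $\ell(a)$ be its diagonal. Take $a_t=\log s_t^2$. Deleting the rows $\mathcal B$ increases each remaining leverage, by a total of at most $k$. With (2) and Lemma 1(b), this gives $|\ell(a)-\ell(0)|^2\lesssim k$.

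Let $\phi$ be $a$ clipped entrywise to $[-1,1]$. For finite $b$ and $v$, differentiation gives
$$\frac{d}{dx}\Big|_{x=0}\phi^T\ell(b+xv)=\sum_{i<t}P_{it}(b)^2(v_i-v_t)(\phi_i-\phi_t). \tag{11}$$
Move linearly from $0$ to $\phi$, and then from $\phi$ to $a$. On the second segment (11) is nonnegative, because $\phi_t$ and $a_t-\phi_t$ are nondecreasing functions of $a_t$. Infinite entries are handled by continuity, since $M$ is invertible.

On the first segment, (11) equals $\|(I-P(b))\operatorname{diag}(\phi)P(b)\|_F^2$, with all $|b_t|\le1$. Let $E_b=\operatorname{diag}(e^{b/2})$, and let $Q_1$ and $Q_2$ be orthonormal bases of the range and kernel of $P$. The range and kernel of $P(b)$ are spanned by $E_bQ_1$ and $E_b^{-1}Q_2$. The squared norm is therefore
$$\big\|(Q_2^TE_b^{-2}Q_2)^{-1/2}\,Q_2^T\operatorname{diag}(\phi)Q_1\,(Q_1^TE_b^2Q_1)^{-1/2}\big\|_F^2 .$$
This is at least $e^{-2}$ times its value at $b=0$. Lemma 1(c) now yields
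$$\lambda|\phi|^2\le\phi^T(\ell(a)-\ell(0))\lesssim\sqrt k\,|\phi| .$$
Thus $|\phi|^2\lesssim k$, and only $O(k)$ indices have $|a_t|>1$. Together with Lemma 1(a),(b), this proves (9).

*No weight is large.* Apply (3), with $j=p$, to $\mathcal J=\mathcal B\cup\{t:a_t>1\}$, which has size $O(k)$. The Gram matrix of these rows is at most $c+o(1)$ times that of all rows in $\mathcal A$. The Gram matrix of the other rows is at most $eW$. Hence $\|M+\tilde U^T\tilde U\|\lesssim n$. Since $|u_t|^2\ge\lambda nP_{tt}\gtrsim n$, we obtain $\|S\|\lesssim1$, and then $\|S-I\|_F^2\lesssim k$.

Finally, (10) follows from (3) and the identity $\tilde U_jM_j^{-1}\tilde U_j^T=(I-H^{(j)}_{\mathcal B\mathcal B})^{-1}-I$. ∎

### B. The Huber step

Let $\Delta=\hat\beta-\beta_0$, and let $\hat r=S(r-U\Delta)$ be the weighted residuals of the genuine rows. Put $\eta=\operatorname{soft}(\hat r)$, where $\operatorname{soft}(x)=\operatorname{sign}(x)(|x|-\theta)_+$ acts entrywise, and let $\mathcal S$ be the support of $\eta$. Let $\psi$ be the weighted residuals of the rows $\mathcal B$, clipped to $[-\theta,\theta]$, and put $w=\tilde U^T\psi$. Since $U^Tr=0$, the optimality condition of Step 4 reads
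$$\Delta=M^{-1}(U^Tf+w),\qquad f=(S^2-I)r-S\eta . \tag{12}$$

**Lemma 6.** On $\mathcal E$, we have $\theta^2=(\kappa(1-c)+o(1))L$, $|w|^2\lesssim nkL$, $|\mathcal S|\lesssim n/L$, and
$$|f|+|\eta|\lesssim|\operatorname{soft}(r)|+|(S-I)r|+|(UM^{-1}w)_{\mathcal S}| . \tag{13}$$

*Proof:* Let $S'$ be $S$ with at most $k$ further entries set to zero. By (9) and (5),
$$0\le|S'r|^2-\min_v|S'(r-Uv)|^2\lesssim n^{-1}|U^T(S'^2-I)r|^2\lesssim kL,$$
and $|S'r|^2=|r|^2+o(n)$. In Step 3, outlying rows add nonnegative terms, and some $\mathcal A'$ contains none of them. So $\hat\sigma^2=1-c+o(1)$. This gives the value of $\theta$, and the bound on $w$ follows from $|\psi|^2\le k\theta^2$.

Applying (9) with $\mathcal J$ the $\lfloor\delta n\rfloor$ largest entries of $SU\Delta$ gives $\|SU\Delta\|_1\gtrsim n|\Delta|$. Compare the Huber objective at $\hat\beta$ and at $\beta_0$. The function $\operatorname{Hub}_\theta$ is $\theta$-Lipschitz and at least $|x|-1/2$, so
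$$n|\Delta|\lesssim n+\theta\|\tilde U\Delta\|_1\lesssim n+n\sqrt{\varepsilon L}\,|\Delta| .$$
Hence $|\Delta|\lesssim1$, $|\hat r|^2\lesssim n$ and $|\mathcal S|\lesssim n/L$.

Put $\bar P=SUM^{-1}U^TS$. By (12),
$$\hat r-r=\bar P\eta+(S-I)r-SUM^{-1}U^T(S^2-I)r-SUM^{-1}w . \tag{14}$$
By (9) and $\|M\|\lesssim n$, we have $\|\bar P_{\mathcal S\mathcal S}\|\le1-\lambda$. Substitute (14) into $|\eta|\le|\operatorname{soft}(r)|+|(\hat r-r)_{\mathcal S}|$ and absorb the term $(1-\lambda)|\eta|$. This gives (13). ∎

We will also use the identity
$$M_j^{-1}-W_j^{-1}=M_j^{-1}U_j^T(I-S^2)U_jW_j^{-1}. \tag{15}$$

### C. Adversarial outliers

Fix $1<\kappa_1<\kappa_2<\min\{\kappa,2\}$ and put $m=n\varepsilon^{\kappa_1/2}$. Then $m\ge\max\{k,n^{1-\kappa_1/2}\}$ and $mL/n=o(\sqrt\varepsilon)$. Let $g^{(j)}=nU_jW_j^{-1}(\beta_0)_{\le j}$ and $g=g^{(p)}$. Each $g^{(j)}$ has a uniform direction, because the law of $Z$ is invariant under left rotations.

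With probability $1-O(n^{-3})$, the following all hold: $\mathcal E$ occurs, $|\beta_0|\lesssim1$, $g$ is spread, and at most $m$ indices have $r_t^2>\kappa_2(1-c)L$. The last statement is a binomial tail bound, after writing $r$ as a multiple of a standard Gaussian vector. We work on this event, which depends only on $Z$. Its complement contributes $O(n^{-2})$ to the expected loss.

By (5) and (13), $|f|+|\eta|\lesssim\sqrt{mL}$. Then (12) gives $|\Delta|^2\lesssim mL/n$, and (14) gives $|\hat r-r|^2\lesssim mL$. All but $m$ indices of $\mathcal S$ have $|\hat r_t-r_t|\gtrsim\sqrt L$, so $|\mathcal S|\lesssim m$.

By (15) and (5), $|nUM^{-1}\beta_0-g|\lesssim\sqrt{kL}$. Therefore
$$n|\beta_0^TM^{-1}U^Tf|\lesssim\|S^2-I\|_F\Big(\sum_tg_t^2r_t^2\Big)^{1/2}+|g_{\mathcal S}||\eta|+\sqrt{kL}\,|f|\lesssim\sqrt{kn}+mL .$$
It follows that
$$|\hat\beta|^2=|\beta_0|^2+2\beta_0^TM^{-1}w+O(\sqrt\varepsilon). \tag{16}$$

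Write $\beta_0^TM^{-1}w=b^T\omega$, with $b=\operatorname{chol}(M)^{-T}\beta_0$ and $\omega=\operatorname{chol}(M)^{-T}w$. On our event, $|b^T\omega|\lesssim\sqrt{\varepsilon L}$. By (10),
$$|\omega_{\le j}|^2=|\psi|^2\big(F(j/n)+o(1)\big).$$
Fix an integer $J$ and consider the indices $j=\lfloor ip/J\rfloor$, $1\le i\le J$. With probability tending to one, the corresponding $g^{(j)}$ are spread. Then (15), (5) and Lemma 2(c) give
$$n|b_{\le j}|^2=n(\beta_0)_{\le j}^TW_j^{-1}(\beta_0)_{\le j}+O(\sqrt{\varepsilon L})=\Phi(j/n)+o(1)$$
in probability, uniformly over the outliers and the admissible pairs.

Apply Cauchy–Schwarz on each of the $J$ blocks, and use $|\psi|^2\le k\theta^2$. With $x_i=ic/J$, we obtain
$$\frac{2b^T\omega}{\sqrt{\varepsilon L}}\le2\sqrt{\kappa(1-c)}\sum_{i=1}^J\sqrt{\big(F(x_i)-F(x_{i-1})\big)\big(\Phi(x_i)-\Phi(x_{i-1})\big)}+o(1)$$
with probability tending to one. The left side is bounded, so the inequality also holds in expectation. Combine it with (4) and (16). By (6), letting $J\to\infty$ gives $\sqrt\kappa K_{\rm adv}$. Taking $J=1$ uses only $j=p$ and gives $\sqrt\kappa K_{\rm aff}$ for the equivariant version.

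### D. Independent outliers

Condition on the outliers and their positions. Let $\mathcal V$ be the span of their whitened covariates, so that $\dim\mathcal V\le k$ and $w\in\mathcal V$. Step 1 removes the radii and Step 2 ignores the responses, so $S$ is a function of $U$. Given $U$, $r_t\sim\mathcal N(0,1-P_{tt})$. Hence, for $\kappa>2$,
$$E1_{\mathcal E}|(S-I)r|^2\lesssim k,\qquad E1_{\mathcal E}|\operatorname{soft}(r)|^2\lesssim n\varepsilon^{\kappa/2-o(1)}=o(k). \tag{17}$$

The law of $W$ is rotation invariant. By (F1), (F3) and a net of $\mathcal V$, with probability tending to one and uniformly in $v\in\mathcal V$,
$$v^TW^{-1}v=\frac{(1+o(1))|v|^2}{n(1-c)},\qquad v^TW^{-2}v=\frac{(1+o(1))|v|^2}{n^2(1-c)^3}.$$
The subspace $UW^{-1}\mathcal V$ is uniformly distributed and has dimension $o(n)$. By the argument for Lemma 1(b), with probability tending to one, each of its unit vectors has norm $o(1)$ on every set of at most $n/\sqrt L$ coordinates. This applies to $\mathcal S$, and to the $O(n\sqrt\varepsilon)$ indices with $|s_t^2-1|>\varepsilon^{1/4}$.

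On these events and $\mathcal E$, (15) gives $|M^{-1}w-W^{-1}w|=o(|w|/n)$. Consequently $|(UM^{-1}w)_{\mathcal S}|^2=o(kL)$ and, by (10),
$$|M^{-1}w|^2=\frac{(1+o(1))\,w^TM^{-1}w}{n(1-c)^2}\le\Big(\frac{\kappa c}{(1-c)^2}+o(1)\Big)\varepsilon L .$$
On the rest of $\mathcal E$ we still have $|M^{-1}w|^2\lesssim\varepsilon L$. So (12), (13) and (17) yield
$$E1_{\mathcal E}|\Delta|^2\le(\kappa K_{\rm ind}/2+o(1))\,\varepsilon L .$$

It remains to bound the cross term. By regression equivariance, $\Delta$ is a function of $U$, $r$ and the projection of $\beta_0$ onto $\mathcal V$. Let $\bar\beta$ be the conditional mean of $\beta_0$ given these three quantities. Since $\beta_0$ is $\mathcal N(0,W^{-1})$ given $(U,r)$, we have $E[|\bar\beta|^2\mid U,r]\le k\|W^{-1}\|$. Thus
$$|E1_{\mathcal E}\beta_0^T\Delta|=|E1_{\mathcal E}\bar\beta^T\Delta|\lesssim\sqrt\varepsilon\sqrt{\varepsilon L}=o(\varepsilon L).$$
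Together with (4) and $n\Pr(\mathcal E^c)=O(n^{-2})$, this completes the proof. ∎

## Appendix C: Proof of Theorem 1

The upper bounds follow from Proposition 1 as $\kappa\downarrow1$. The inequality $K_{\rm adv}<K_{\rm aff}$ follows from (6) and Cauchy–Schwarz, because $\Phi'/F'$ is not constant. For the lower bounds, take $\tau_t=1$, fix $\kappa\in(0,1)$ and put $d=n-k$.

### A. The law of the forged observations

Let $Q$ be a uniform $n\times N$ matrix with orthonormal columns, and let $q$ be its last column. Define the *pool*
$$\mathcal P(q)=\{t:\ \kappa L\le nq_t^2\le L\}.$$
Write $q$ as a normalized Gaussian vector. Since $\kappa<1$, a binomial tail bound gives
$$\Pr\big(|\mathcal P(q)|<n\sqrt\varepsilon\big)=O(n^{-3}). \tag{18}$$

For a $k$-set $\mathcal B$ with complement $\mathcal G$, put $V=Q_{\mathcal B}\operatorname{chol}(I-Q_{\mathcal B}^TQ_{\mathcal B})^{-1}$. Let $Q^\circ$ be the orthonormal QR factor of $Q_{\mathcal G}$. Write $[Q^\circ;V]$ for the matrix with rows $Q^\circ$ on $\mathcal G$ and $V$ on $\mathcal B$. Its orthonormal QR factor is $Q$. By invariance under rotations of $\mathbb R^{\mathcal G}$, the matrix $Q^\circ$ is uniform and independent of $V$. This remains true after conditioning on $\mathcal B\subset\mathcal P(q)$, an event determined by $Q_{\mathcal B}$.

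Let $\mu$ be the conditional law of $V$. It does not depend on $\mathcal B$. Without conditioning, $V$ has the law of $Z_{\mathcal B}\operatorname{chol}(Z_{\mathcal G}^TZ_{\mathcal G})^{-1}$. The conditioning event has probability at least $\frac12\binom nk^{-1}=e^{-o(n)}$. So under $\mu$, too, $\|V\|\lesssim1$ with probability $1-O(e^{-\lambda n})$.

Let $\gamma$ be the least squares coefficient of the last column of $[Q^\circ;V]$ on the other columns. It depends only on $V$. Put $\zeta=|q_{\mathcal B}|^2$, which lies in $[\kappa\varepsilon L,\varepsilon L]$ under $\mu$.

**Lemma 7.** Under $\mu$, the vector $\gamma/\sqrt\zeta$ has profile $F$, and its norm has bounded moments of each fixed order.

*Proof:* The residual of this regression is $\nu q$ for some $\nu>0$. Let $V_1$ consist of the first $p$ columns of $V$. The normal equations give $\gamma=\nu V_1^Tq_{\mathcal B}$. The squared norm of the residual on $\mathcal G$ is $\nu^2(1-\zeta)=1+|\gamma|^2$.

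Given $q$, the first $p$ columns of $Q$ can be generated by orthonormalizing a matrix $U'$ whose columns are independent standard Gaussian vectors of $q^\perp$. Then $V_1=U'_{\mathcal B}\operatorname{chol}(U_{\mathcal G}'^TU'_{\mathcal G})^{-1}$. Consider the unit vector of $q^\perp$ that equals $\sqrt{(1-\zeta)/\zeta}\,q_{\mathcal B}$ on $\mathcal B$ and $-\sqrt{\zeta/(1-\zeta)}\,q_{\mathcal G}$ on $\mathcal G$, and let $\xi$ be its image under $U'^T$. Then
$$U_{\mathcal B}'^Tq_{\mathcal B}=\sqrt{\zeta(1-\zeta)}\,\xi,\qquad U_{\mathcal G}'^TU'_{\mathcal G}=W'+\zeta\xi\xi^T .$$
Here $W'$ comes from the directions of $\mathbb R^{\mathcal G}$ orthogonal to $q_{\mathcal G}$. So $\xi$ is standard Gaussian, $W'$ is standard Wishart with $d-1$ degrees of freedom, and $\xi,W',q$ are independent. Consequently
$$\gamma=\sqrt{\zeta(1+|\gamma|^2)}\ \operatorname{chol}(W'+\zeta\xi\xi^T)^{-T}\xi .$$
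Let $\omega=\operatorname{chol}(W')^{-T}\xi$, which has profile $F$ by Lemma 2(b). Taking norms gives $|\gamma|^2=\zeta|\omega|^2$, so the moment bounds follow from (F1). Since $\zeta\to0$, Lemma 2(a) gives $|\gamma/\sqrt\zeta-\omega|\to0$ in probability. ∎

### B. Aligning the forgery with the estimation error

The adversary draws $\mathcal B$ uniformly and factors the whitened remaining rows as $Z_{\mathcal G}=Q^\circ R^\circ$. Let $T^\circ,\beta^\circ,\rho^\circ$ be the components of $R^\circ$, as in (7), and put $b=(T^\circ)^{-T}\beta^\circ$. By Lemma 2(c), $\sqrt n\,b$ has profile $\Phi$. Also $(\rho^\circ)^2/n\to1-c$.

Couple $R^\circ$ with $V\sim\mu$ by identifying the Gaussian vectors in the profiles of $\sqrt n\,b$ and $\gamma/\sqrt\zeta$. By (6),
$$2\rho^\circ b^T\gamma/\sqrt\zeta\to K_{\rm adv} \tag{19}$$
in probability, and in $L^1$ by the moment bounds.

Let $\Sigma=\operatorname{diag}(-I_p,1)$. The involution $(R^\circ,V)\mapsto(\Sigma R^\circ\Sigma,V\Sigma)$ preserves both marginal laws and changes the signs of both $b$ and $\gamma$. Averaging the coupling with its image makes it invariant under this involution and preserves (19).

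The adversary draws $V$ given $R^\circ$ from this coupling, independently of $(\mathcal B,Q^\circ)$, and writes $VR^\circ\Gamma$ in the rows $\mathcal B$. The observed matrix is $\tilde Z\Gamma$, where
$$\tilde Z=[Q^\circ;V]R^\circ=QR,\qquad R=\operatorname{chol}(I+V^TV)R^\circ,\qquad\tilde\beta=\beta^\circ+\rho^\circ(T^\circ)^{-1}\gamma .$$
We have $|\tilde\beta|^2\ge|\beta^\circ|^2+2\rho^\circ b^T\gamma$ and $E|\beta^\circ|^2\ge E|\beta_0|^2$. So (4) and (19) give
$$1+E|\tilde\beta|^2\ge\frac1{1-c_N}+(\sqrt\kappa K_{\rm adv}-o(1))\sqrt{\varepsilon L}. \tag{20}$$

### C. No rule can undo the forgery

The coupling does not affect the law of $(\mathcal B,Q)$. It is that of an independent uniform pair conditioned on $\mathcal B\subset\mathcal P(q)$. Thus, given $q$, the set $\mathcal B$ is uniform among the $k$-subsets of the pool, and the first $p$ columns of $Q$ form an independent uniform frame of $q^\perp$. The law of $q$ has density proportional to $\binom{|\mathcal P(q)|}k$. This is nondecreasing in the size of the pool, so (18) still holds.

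Let $\mathcal F$ be the event that the singular values of $R/\sqrt n$ lie in $[\lambda,1/\lambda]$. It has probability $1-O(e^{-\lambda n})$. Put $v=1_{\mathcal F}\,\rho T^{-T}\tilde\beta$. This is a bounded function of $(R^\circ,V)$. It is odd under the involution, which sends $R$ to $\Sigma R\Sigma$. Since $(R^\circ,V)$ is independent of $(\mathcal B,Q^\circ)$,
$$E[v\mid Q,\mathcal B]=E[v\mid V]=f(Q_{\mathcal B}),$$
where $f$ is bounded and $f(Q_{\mathcal B}\Sigma)=-f(Q_{\mathcal B})$. In particular, $f(Q_{\mathcal B})$ has mean zero given $(q,\mathcal B)$.

Fix $q$, and generate the frame by a Haar rotation of $q^\perp$. Let $\Pi_{\mathcal B}$ be the projector onto $(I-qq^T)\mathbb R^{\mathcal B}$. The function $f(Q_{\mathcal B})$ is invariant under the rotations of $q^\perp$ that fix this subspace pointwise. The projected coordinate vectors have Gram matrix $I-q_{\mathcal B}q_{\mathcal B}^T\succeq I/2$, so
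$$\Pi_{\mathcal B}\preceq2(I-qq^T)\operatorname{diag}(1_{\mathcal B})(I-qq^T).$$
The average of $\Pi_{\mathcal B}$ over the $k$-subsets of the pool therefore has norm at most $2k/|\mathcal P(q)|$. Lemma 3 and (18) give
$$E\big|E[v\mid Q]\big|^2\lesssim\frac k{n\sqrt\varepsilon}+n^{-3}\lesssim\sqrt\varepsilon . \tag{21}$$

Now consider any $\alpha(Q)$ in (8). On $\mathcal F$, $|\tilde\beta|\lesssim1$ and $|\rho T^{-1}\alpha|$ is comparable to $|\alpha|$. Replacing $\alpha$ by $0$ wherever its norm exceeds a large constant can only reduce the loss on $\mathcal F$. We may thus take $\alpha$ bounded, and then the cap is inactive on $\mathcal F$. Since $|\tilde\beta|$ has a bounded fourth moment, the expectation in (8) is at least
$$1+E|\tilde\beta|^2+E\big[\lambda|\alpha|^2-2\alpha^TE[v\mid Q]\big]-O(e^{-\lambda n})\ \ge\ 1+E|\tilde\beta|^2-O(\sqrt\varepsilon),$$
by (21). Combining this with (20) and letting $\kappa\uparrow1$ proves the lower bound on $R_{\rm adv}$.

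### D. Affine equivariant rules

Draw $V\sim\mu$ independently of the sample and of $\mathcal B$. Let $O$ be the Householder reflection that exchanges $b/|b|$ and $\gamma/|\gamma|$, and put $\Omega=\operatorname{diag}(O,1)$. The adversary now writes $V\Omega R^\circ\Gamma$ in the rows $\mathcal B$, so that $\tilde Z=[Q^\circ\Omega;V]\,\Omega R^\circ$.

The matrix $Q^\circ\Omega$ is still uniform and independent of $(\mathcal B,R^\circ,V)$. Take $Q$ to be the orthonormal QR factor of $[Q^\circ\Omega;V]$, and $R=\operatorname{chol}(I+V^TV)\Omega R^\circ$. Then $(\mathcal B,Q)$ has the same law as before, and $\tilde\beta=\beta^\circ+\rho^\circ(T^\circ)^{-1}O\gamma$. In place of (19), we obtain from (6)
$$2\rho^\circ b^TO\gamma/\sqrt\zeta=2\rho^\circ|b||\gamma|/\sqrt\zeta\to K_{\rm aff}.$$
The involution leaves $O$ unchanged, so it again sends $R$ to $\Sigma R\Sigma$. The argument of Subsection C applies unchanged, using the last claim of Lemma 4. This proves the lower bound on $R_{\rm aff}$. ∎

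## Appendix D: Proof of Theorem 2

The upper bound follows from Proposition 1 as $\kappa\downarrow2$. For the lower bound, take $\tau_t=1$, fix $\kappa\in(0,1)$ and put $A=\sqrt{2\kappa L/(1-c)}$.

Choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ indices. Let $a\in\mathbb R^n$ have one nonzero entry $\pm A$ in each block, with independent uniform positions and signs. Replace each of these rows of $Z$ by a fresh Gaussian row with $a_t$ added to its last entry. These outliers are independent of the genuine sample, and in the original coordinates each jump is a multiple of $1_N$. In law, $\tilde Z=(U,y+a)$.

We have $\tilde\beta=\beta_0+W^{-1}U^Ta$, and the residual is $\tilde r=r+(I-P)a$. By invariance of $U$ under left rotations,
$$E|\tilde\beta|^2=E|\beta_0|^2+\frac{kA^2}nE\operatorname{tr}W^{-1}=E|\beta_0|^2+(\kappa K_{\rm ind}+o(1))\,\varepsilon L . \tag{22}$$

The correction $\rho T^{-1}\alpha(Q)$ in (8) is a function of $(U,\tilde r)$. With probability $1-O(e^{-\lambda n})$, $\tilde\beta$ lies in a ball of constant radius. On that event, projecting the correction onto the ball reduces the loss and makes the cap inactive. Hence the right side of (8) is at least
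$$1+E|\tilde\beta|^2-E\big|E[\tilde\beta\mid U,\tilde r]\big|^2-O(e^{-\lambda n}).$$
Here $E[\tilde\beta\mid U,\tilde r]=W^{-1}U^T\hat a$, with $\hat a=E[a\mid U,\tilde r]$. By (F1), it suffices to show that $E|\hat a|^2=o(kL)$.

Consider one block, and reveal the jumps in all other blocks. By Jensen's inequality, this can only increase the contribution of the block to $E|\hat a|^2$. Let $r'$ be $\tilde r$ with the revealed jumps removed. The posterior probability of position $t$ and sign $\sigma$ is proportional to
$$\exp\big(\sigma Ar'_t-A^2(1-P_{tt})/2\big).$$
Let $\pi^*$ be its value at the true pair $(t^*,\sigma^*)$. The second moment of a conditional mean equals its expected inner product with the target. So the block contributes at most $A^2E\pi^*$.

On $\mathcal E$, the entries of $P-cI$ are uniformly $o(1)$. Also, $r$ is $\sqrt{1-c}+o_P(1)$ times a standard Gaussian vector independent of $a$. Therefore
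$$\sigma^*r'_{t^*}=(\sqrt\kappa+o_P(1))\sqrt{2(1-c)L},\qquad\max_{t\ne t^*}|r'_t|=(1+o_P(1))\sqrt{2(1-c)L},$$
where the maximum is over the block. Since $\kappa<1$, with probability tending to one some competitor has posterior weight at least $e^{\lambda L}$ times that of the truth. Thus $E\pi^*\to0$. The blocks are exchangeable, so $E|\hat a|^2=o(kL)$. Using (4) and (22), and letting $\kappa\uparrow1$, completes the proof. ∎
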